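# When can the teacher be removed? Recall in Nishii's learning model for oscillatory networks

Claude

*Autonomous unpublished manuscript*

### Abstract

Nishii's rule tunes the frequencies and coupling weights of phase oscillators while a teacher entrains them. Learning may converge to a pattern that is unstable without the teacher. For directed networks driven by pacemakers, with smooth nondegenerate coupling, we determine exactly when such false memories arise only from a null set of initial states. The teacher's strength must be at most half the harmonic mean of the frequency and total weight learning rates of each driven oscillator. In addition, the total weight learning rate must be constant along every directed cycle. In a strongly connected network with equal rates, the same threshold separates two kinds of failure: below it learning almost never converges, and above it false memories attract an open set. Finally, for sinusoidal signals with a quarter-period delay, we give a reciprocal version of the weight rule, which is local for all-to-all coupling and nonlocal in general. Below the threshold it learns a stable pattern from almost every initial state on every connected undirected graph.

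### Key words

coupled oscillators, teacher forcing, recall, central pattern generator

# 1 Introduction

A central pattern generator (CPG) produces a locomotor rhythm even when it is cut off from the higher motor centers. A model of learning in the CPG must therefore explain how the network follows an instructed pattern, and also why the pattern persists when instruction ends.

Learning of phase lags was studied by Ermentrout and Kopell (1994), and learning of frequencies by Righetti et al. (2006). Nishii (1998) proposed a rule that learns both. He established convergence for acyclic networks under slow learning, and showed that the learned pattern is stable if the final couplings are stronger than the teacher. That condition concerns the outcome of learning, and his simulations sometimes violated it and recalled a wrong pattern. This article asks whether recall can be guaranteed *before* learning, from the wiring and the rates alone.

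The closest results come from adaptive control. Krstić (1996) used invariant manifolds to show that, for a class of adaptive stabilizers, the limiting parameters are stabilizing for almost every initial state. Townley (1999) gave a controller whose limiting parameters are generically destabilizing, and Rokni Lamooki et al. (2005) analyzed such behavior in first- and second-order systems with one unknown parameter. Unstable trained states of rate networks were studied by Rivkind and Barak (2017) and Mastrogiuseppe and Ostojic (2019). These works do not cover Nishii's rule or give a criterion in terms of the wiring.

We obtain a necessary and sufficient condition for networks in which every oscillator can be reached from a pacemaker, assuming smooth nondegenerate coupling. Recurrent connections are allowed, and no separation of time scales is assumed. We then treat strongly connected networks, and give a modified rule for sinusoidal reciprocal networks for which both learning and recall can be guaranteed.

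# 2 Learning rule and conditions for recall

Let $\theta_i,\tilde\theta_i\in\mathbf S=\mathbf R/\mathbf Z$ be the phases of oscillator $i$ and of its teacher, for $i=1,\dots,N$ with $N\ge2$. Oscillator $i$ receives connections from a set $J_i$ of other oscillators. Nishii's model is

$$\dot\theta_i=\omega_i+R_i+\epsilon_fF_i,\qquad \dot{\tilde\theta}_i=\Omega, \tag{1}$$

$$R_i=\sum_{j\in J_i}\sum_{l=1}^{L_{ij}}w^l_{ij}R^l_{ij},\qquad R^l_{ij}=R(\theta_j-\theta_i-\psi^l_{ij}),\qquad F_i=F(\tilde\theta_i-\theta_i),$$

where the $\psi^l_{ij}$ are fixed phase delays. The learning rule is

$$\dot\omega_i=\varepsilon(\epsilon_fF_i+R_i),\qquad \dot w^l_{ij}=\varepsilon\gamma_i\,\epsilon_fF_i\,R^l_{ij}. \tag{2}$$

Here $\epsilon_f,\varepsilon,\gamma_i$ are arbitrary positive constants. The original rule has $\gamma_i=\gamma$ for all $i$.

Put $x_i=\tilde\theta_i-\theta_i$ and $y_i=\Omega-\omega_i$. The system is autonomous in the state $(x,y,w)$, and "almost every" refers to Lebesgue measure in these variables. With $\phi^d_{ij}=\tilde\theta_j-\tilde\theta_i$, define the vector

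$$r_{ij}(z)=\big(R(\phi^d_{ij}+z-\psi^l_{ij})\big)_{l=1}^{L_{ij}},$$

so that $R_i=\sum_jw_{ij}\cdot r_{ij}(x_i-x_j)$. Two assumptions are made throughout.

- **(H1)** $R$ and $F$ are $C^2$ functions on $\mathbf S$, $F(0)=0$, and the *teacher strength* $f=\epsilon_fF'(0)$ is positive.
- **(H2)** For every connection, $r_{ij}(0)$ and $r'_{ij}(0)$ are linearly independent.

For $R(\phi)=\sin2\pi\phi$, (H2) says that each connection has two delays whose difference is not a multiple of $1/2$. This $R$ with the delays $(0,1/4)$ will be called *quadrature coupling*.

A *learned state* is a state with $x=0$, $y=0$ and all $R_i=0$. We say that *learning converges* if $(x,y,w)$ tends to a learned state. If the parameters are frozen at a learned state and the teacher is removed, the linearized dynamics is $\dot x=-Ax$, where

$$(Ax)_i=\sum_{j\in J_i}a_{ij}(x_i-x_j),\qquad a_{ij}=w_{ij}\cdot r_{ij}'(0). \tag{3}$$

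A common shift of all phases gives $A$ the eigenvalue $0$. The learned state is a *true memory* if this eigenvalue is simple and all others have positive real part. The instructed phase differences are then exponentially stable without the teacher. It is a *false memory* if some eigenvalue has negative real part.

An oscillator with $J_i=\emptyset$ is a *pacemaker*, and the others are *driven*. The total weight learning rate, or *plasticity*, of a driven oscillator is

$$\sigma_i=\varepsilon\gamma_i\sum_{j\in J_i}|r_{ij}(0)|^2 .$$

For quadrature coupling, $\sigma_i=\varepsilon\gamma_i|J_i|$. Define

$$h(\sigma)=\Big(\frac1\varepsilon+\frac1\sigma\Big)^{-1},\qquad m(\sigma)=\kappa(f\sigma)-f, \tag{4}$$

where $\kappa(c)$ is the positive root of $\varepsilon\kappa^2+c\kappa-\varepsilon c=0$. Substituting $\kappa=f$ and $c=f\sigma$ in this quadratic shows that $m(\sigma)$ has the sign of $h(\sigma)-f$.

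The main result is the following. Proofs of the theorems are given in the appendices.

**Theorem 1** *Suppose that some oscillator is driven, and that every driven oscillator can be reached by a directed path from a pacemaker. Then learning by (1), (2) converges on a nonempty open set of initial states. The set of initial states converging to a false memory has measure zero if and only if both of the following hold.*

1. *$f\le h(\sigma_i)$ for every driven oscillator $i$.*
2. *$\sigma_i$ is constant along every directed cycle.*

*If either condition fails, that set contains a nonempty open set.*

*Suppose further that there is exactly one pacemaker and that condition 2 holds. For almost every initial state from which learning converges, the $N-1$ eigenvalues of $A$ left after removing one zero have real parts at least $\min_i m(\sigma_i)$. No larger constant has this property. In particular, if condition 1 holds strictly, the limit is a true memory for almost every such initial state.*

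**Remark** Condition 2 can always be met by choosing the $\gamma_i$. For quadrature coupling it suffices to take $\gamma_i=\gamma/|J_i|$, whatever the instructed pattern.

Without a pacemaker, a weak teacher can prevent learning altogether.

**Theorem 2** *Consider (1), (2) on a strongly connected network.*

*(a) Let all $\sigma_i$ equal $\sigma$. If $f<h(\sigma)$, learning converges only on a set of measure zero. If $f>h(\sigma)$, a nonempty open set of initial states converges to false memories.*

*(b) If the $\sigma_i$ are not all equal, learning converges on a nonempty open set for every $f>0$. If there are two vertex-disjoint directed cycles, on each of which $\sigma_i$ is nonconstant, then a nonempty open set converges to false memories for every $f>0$.*

These failures can be removed by letting the two directions of a connection share their weights. Take a connected undirected graph with quadrature coupling, and impose $w^1_{ji}=w^1_{ij}$ and $w^2_{ji}=-w^2_{ij}$. Each edge then has opposite effects on its two ends. Let $\mathcal L^+$ be the pseudoinverse of the unweighted graph Laplacian. Keep the frequency rule in (2), and replace the weight rule by

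$$\dot w^l_{ij}=\sigma\,(v_i-v_j)R^l_{ij},\qquad v=\mathcal L^+g,\qquad g_i=\epsilon_fF_i, \tag{5}$$

with a constant $\sigma>0$. This rule preserves the constraints, and measure now refers to the independent weights. It is nonlocal in general. For all-to-all coupling and $\sigma=\varepsilon\gamma N$, it is the local rule

$$\dot w^l_{ij}=\varepsilon\gamma\,\epsilon_f(F_i-F_j)R^l_{ij}. \tag{6}$$

**Theorem 3** *In this setting, let $F$ have mean zero and exactly two zeros, both simple, as does $\sin2\pi\phi$. Then every solution converges to an equilibrium. For almost every initial state the limit is a learned state, and the eigenvalues of the symmetric matrix $A$ on $\{\sum_i x_i=0\}$ are at least $m(\sigma)$.*

*Hence almost every initial state leads to a true memory if $f<h(\sigma)$. If $f>h(\sigma)$, a nonempty open set leads to false memories.*

# 3 Examples

## 3.1 Feedforward networks

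For an acyclic network, condition 2 is empty. Since $h(\sigma)<\varepsilon$, condition 1 fails whenever $\varepsilon\le f$. Slow learning with a fixed teacher therefore always admits false memories on an open set. Nishii's two-oscillator simulation has $f=\pi$ and $\varepsilon=0.5$, which is consistent with the wrong recalls he reported.

His sufficient condition for recall is $|\sum_ja_{ij}|>f$ for each driven $i$. These sums are eigenvalues of the triangular matrix $A$, and $m(\sigma_i)>f$ is equivalent to

$$\frac1f>\frac2\varepsilon+\frac4{\sigma_i}.$$

If there is one pacemaker and this inequality holds for all driven $i$, his condition is satisfied automatically by almost every convergent solution.

## 3.2 A network with one loop

Take the connections $1\to2$, $2\to3$ and $3\to2$, with quadrature coupling, $\varepsilon=\gamma=1$ and $f=0.4$. Then $(\sigma_2,\sigma_3)=(2,1)$, so condition 1 holds and condition 2 fails.

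An explicit false memory is $(a_{21},a_{23},a_{32})=(0.05,\,14,\,-6)$. The block of $A$ on $\{2,3\}$ has determinant $-0.3$, so it has a negative eigenvalue. The polynomial (A.2), which governs stability during learning, is

$$s^6+8.85s^5+13.13s^4+8.66s^3+6s^2+1.94s+0.32 .$$

The first column of its Routh array is approximately $(1,\,8.85,\,12.15,\,4.45,\,1.12,\,0.435,\,0.32)$, so all its roots have negative real part.

Deleting the connection $3\to2$ reduces the initial states that lead to false memories to a null set. *Adding* the connection $1\to3$ has the same effect, because it makes the two plasticities equal.

## 3.3 Lamprey-like networks

Nishii simulated a swimming pattern on an all-to-all network. His simulation also used time averaging and saturating weights, which are not treated here. For the basic model (1), (2) with quadrature coupling and a common $\gamma$, all plasticities equal $\sigma=\varepsilon\gamma(N-1)$. By Theorem 2(a), every teacher strength $f\ne h(\sigma)$ fails on a set of positive measure.

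There are two remedies. If the inputs to one oscillator are cut, it becomes a pacemaker, and Theorem 1 gives true memories for almost every convergent solution when $f<h(\sigma)$. If rule (6) is used with $F(\phi)=\sin2\pi\phi$, Theorem 3 gives true memories for almost every initial state when $f<h(\varepsilon\gamma N)$.

In a bidirectional chain with $N\ge4$, the two end pairs are disjoint cycles with in-degrees 1 and 2. With quadrature coupling and a common $\gamma$, rule (2) therefore admits false memories on an open set for every choice of rates, by Theorem 2(b).

# 4 Discussion

A false memory survives learning when the teacher and the adaptation hide its instability. Under the conditions of Theorem 1, every false memory is unstable during learning as well, so almost no solution ends there.

This protection comes from the term $R_i$ in Nishii's frequency rule. Without it, a driven oscillator in an acyclic network would have the nonzero eigenvalues given by $s^2+(f+a)s+f(\varepsilon+\sigma_i)=0$, where $a=\sum_ja_{ij}$. These are stable for all $a>-f$, whatever the rates. With it, the oscillator behaves as a third-order phase-locked loop, and such loops are known to be unstable at low gain (Gardner, 2005).

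The second condition has a different origin. Strongly coupled unequal units behave as their weighted average (cf. Kim et al., 2016). Couplings of opposite signs allow this average to lie outside the range of the individual plasticities. A cycle of fast learners can thus imitate a slow learner, for which the teacher is too strong. This is an unwanted instance of stabilization by heterogeneity (cf. Nishikawa and Motter, 2016).

Theorem 1 describes the limits of convergent solutions. It does not assert that rule (2) converges from almost every initial state. Theorem 2 leaves open the value $f=h(\sigma)$, and it does not classify all networks that lack a pacemaker.

# Appendix A Proof of Theorem 1

A polynomial or matrix is called *Hurwitz* if all its roots or eigenvalues have negative real part. Under either weight rule $\dot w$ is bounded and $|\dot y|\le C(1+|w|)$, so solutions exist for all time.

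## A.1 Reduction to a polynomial

The first lemma is standard. Its use for limiting parameters follows Krstić (1996).

**Lemma 1** *Consider a complete $C^2$ vector field on $\mathbf S^N\times\mathbf R^n$.*

*(a) The initial states converging to equilibria that have an eigenvalue of positive real part form a null set.*

*(b) Suppose that in local coordinates $(\zeta,\eta)$ the set $\zeta=0$ consists of equilibria, and that $\partial\dot\zeta/\partial\zeta$ is Hurwitz at $(0,\eta_0)$. Given a neighborhood of $\eta_0$, all solutions starting sufficiently near $(0,\eta_0)$ converge to points $(0,\eta)$ with $\eta$ in that neighborhood.*

*Proof.* (a) Let $T$ be the time-one map. We use the center-stable manifold theorem (Shub, 1987, Theorem III.7). Each equilibrium in question has an open neighborhood $U$ and a $C^1$ disc $W$ of positive codimension, such that $W$ contains every point whose forward $T$-orbit stays in $U$. Countably many of the sets $U$ cover all these equilibria. The initial states in question therefore lie in countably many null sets $T^{-k}(W)$.

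(b) With $J$ the Hurwitz matrix, we have $\dot\zeta=J\zeta+O\big(|\zeta|(|\zeta|+|\eta-\eta_0|)\big)$ and $\dot\eta=O(|\zeta|)$. A quadratic Liapunov function for $J$ shows that $\zeta$ decays exponentially while the solution stays in a small neighborhood. During that time the total variation of $\eta$ is $O(|\zeta(0)|)$. A solution starting close enough thus never leaves, and converges as stated. ∎

Let $Q$ be the set of driven oscillators, and put $b_i=\sum_jw_{ij}\cdot r_{ij}(0)$ for $i\in Q$. The learned states are given by $\zeta=(x,y,b)=0$. By (H2), **every real array $(a_{ij})$ on the connections occurs at some learned state**.

At a learned state, the linearized equations for $\zeta$ are

$$\dot x=y-u,\qquad \dot y=-\varepsilon u,\qquad \dot b_i=f\sigma_ix_i,\qquad u=(A+fI)x+b, \tag{A.1}$$

where $b_i$ is absent for a pacemaker. Each pacemaker contributes the Hurwitz factor $s^2+fs+\varepsilon f$ to the characteristic polynomial. Put

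$$p(s;k,c)=s^3+(s+\varepsilon)(ks+c),\qquad P_i(s)=p(s;f,f\sigma_i),\qquad q(s)=s(s+\varepsilon).$$

Eliminating $y$ and $b$ by a Schur complement gives the remaining factor

$$\chi(s)=\det\big(\operatorname{diag}(P_i(s))_{i\in Q}+q(s)A_Q\big), \tag{A.2}$$

where $A_Q$ is the principal submatrix of $A$ on $Q$. The spectrum of $A$ is that of $A_Q$ together with one zero for each pacemaker. Note also that $P_i+aq=p(s;f+a,f\sigma_i)$.

**Lemma 2** *Let $c>0$. For real $k$, the polynomial $p(s;k,c)$ is Hurwitz if and only if $k>\kappa(c)$. For complex $k$ with $\operatorname{Re}k<\kappa(c)$, it has a root with positive real part.*

*Proof.* For real $k$ the Routh–Hurwitz conditions are $k>0$ and $k(c+\varepsilon k)>\varepsilon c$. This gives the first claim.

Neither $0$ nor $-\varepsilon$ is ever a root, so the roots are the solutions of $k=-s^2/(s+\varepsilon)-c/s$. For $s=\mathrm i\nu$ with $\nu>0$, this reads

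$$k=\frac{\varepsilon\nu^2}{\varepsilon^2+\nu^2}+\mathrm i\Big(\frac c\nu-\frac{\nu^3}{\varepsilon^2+\nu^2}\Big). \tag{A.3}$$

The real part increases strictly with $\nu$, and the imaginary part decreases strictly. The imaginary part vanishes when $\nu^4=c(\varepsilon^2+\nu^2)$, and there the real part is $\varepsilon c/\nu^2=\kappa(c)$.

Consider the connected region $\operatorname{Re}k<\kappa(c)$, $\operatorname{Im}k<0$. For $k$ in this region there is no real root, and by (A.3) there is no root $\mathrm i\nu$ with $\nu>0$. The number of roots in the open first quadrant is therefore constant. For $k=-T(1+\mathrm i)$ and $T\to\infty$, we have $k^{-3}p(kz;k,c)\to z^3+z^2$. One root is thus asymptotic to $T(1+\mathrm i)$, and the number is positive.

Conjugation treats $\operatorname{Im}k>0$. For real $k<\kappa(c)$, the polynomial is not Hurwitz and has no imaginary root by (A.3). ∎

## A.2 Sufficiency and the eigenvalue bound

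Assume condition 2. Every connection within a strongly connected component lies on a directed cycle, so $\sigma_i$ has a single value $\sigma_S$ on each component $S\subset Q$. The matrix $A_Q$ is block triangular with diagonal blocks $A_S$. Triangularizing each block gives

$$\chi(s)=\prod_S\ \prod_{\mu\in\operatorname{spec}A_S}p(s;f+\mu,f\sigma_S), \tag{A.4}$$

with eigenvalues counted by multiplicity. By Lemma 2, $\chi$ has a root with positive real part whenever some $\mu\in\operatorname{spec}A_S$ has $\operatorname{Re}\mu<m(\sigma_S)$. By Lemma 1(a), only a null set converges to such learned states.

This proves the eigenvalue bound. Under condition 1 every $m(\sigma_S)$ is nonnegative, so it also proves sufficiency.

## A.3 Necessity of condition 1, and sharpness

Choose one incoming connection for each driven oscillator so that the chosen connections form a forest rooted at the pacemakers. Put $a_{ij}=a_i$ on the connection chosen for $i$, and $a_{ij}=0$ on all others. Then $A_Q$ is triangular with diagonal entries $a_i$, and

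$$\chi(s)=\prod_{i\in Q}p(s;f+a_i,f\sigma_i).$$

This is Hurwitz whenever $a_i>m(\sigma_i)$ for all $i$. Lemma 1(b) then gives an open set of convergent solutions whose limiting matrices are as close to the chosen $A$ as we wish.

This proves the first assertion of the theorem. Taking $a_i$ close to $m(\sigma_i)$ proves that the eigenvalue bound is sharp. If condition 1 fails at $i$, then $m(\sigma_i)<0$, and the choice $m(\sigma_i)<a_i<0$ makes all nearby limits false memories.

## A.4 Necessity of condition 2

**Lemma 3** *Let $G$ be a real Hurwitz polynomial of degree $n$, and let $H$ be a real polynomial of degree $n+3$. Suppose that their leading coefficients have the same sign and that $H(0)/G(0)>0$. Then $qG+tH$ is Hurwitz for all small $t>0$.*

*Proof.* As $t\to0^+$, $n+2$ of the roots tend to those of $qG$. The only root of $qG$ outside the open left half-plane is the simple root $0$, which moves to $-tH(0)/(\varepsilon G(0))+O(t^2)$. The sum of all the roots tends to $-\infty$, so the real part of the remaining root does too. ∎

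**Lemma 4** *Let $\sigma_1,\dots,\sigma_n>0$ be not all equal. For any $f,\varepsilon>0$ there are nonzero real numbers $a_1,\dots,a_n$ such that*

$$\prod_{i=1}^n(P_i+a_iq)-q^n\prod_{i=1}^na_i \tag{A.5}$$

*is Hurwitz.*

*Proof.* The expression does not depend on the order of the indices, so assume $\sigma_1\ne\sigma_2$. Write $t_i=1/a_i$ and

$$G_k=\prod_{i\le k}(t_iP_i+q)-q^k.$$

Then (A.5) is a nonzero multiple of $G_n$. We make $G_2,\dots,G_n$ Hurwitz in turn.

Choose $0<\bar\sigma<\min(\sigma_1,\sigma_2,f)$, and write $\bar\sigma=\alpha_1\sigma_1+\alpha_2\sigma_2$ with $\alpha_1+\alpha_2=1$. Both $\alpha_i$ are nonzero. Since $h(\bar\sigma)<\bar\sigma<f$, Lemma 2 shows that

$$\bar P=\alpha_1P_1+\alpha_2P_2=p(s;f,f\bar\sigma)$$

is Hurwitz. With $t_1=t/\alpha_2$ and $t_2=t/\alpha_1$ we get

$$G_2=\frac t{\alpha_1\alpha_2}\big(q\bar P+tP_1P_2\big),$$

which is Hurwitz for small $t>0$ by Lemma 3.

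Suppose that $G_k$, which has degree $3k$, is Hurwitz. We have

$$G_{k+1}=qG_k+t_{k+1}H,\qquad H=P_{k+1}(G_k+q^k).$$

The polynomial $H$ has degree $3k+3$ and the same leading coefficient as $G_k$, and $H(0)/G_k(0)=\varepsilon f\sigma_{k+1}>0$. By Lemma 3, $G_{k+1}$ is Hurwitz for small $t_{k+1}>0$. ∎

Now let $Z$ be a simple directed cycle on which $\sigma_i$ is nonconstant. Take a shortest directed path from the set of pacemakers to $Z$, and let $i_0\in Z$ be its end. Starting from the pacemakers, this path and $Z$, attach the remaining oscillators one at a time, each by a connection from an oscillator already included. Choose the $a_{ij}$ as follows.

- On the connection of $Z$ entering $i$, use the value $a_i$ from Lemma 4.
- On the last connection of the path, use a small value $\delta$.
- On the chosen connection entering a driven $i\notin Z$, use any value above $m(\sigma_i)$.
- On all other connections, use $0$.

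Then $A_Q$ is block triangular, with one block $A_Z$ and otherwise blocks of size one. The latter give Hurwitz factors of $\chi$. The factor belonging to $Z$ equals (A.5) when $\delta=0$, so it is Hurwitz for small $\delta$ of either sign. On the other hand,

$$\det A_Z=\delta\prod_{i\in Z,\ i\ne i_0}a_i .$$

Choose the sign of $\delta$ to make this negative. Then $A$ has a negative real eigenvalue, while $\chi$ is Hurwitz. By Lemma 1(b), an open set converges to false memories. This completes the proof of Theorem 1. ∎

# Appendix B Proof of Theorem 2

Every oscillator is now driven, and (A.2) holds with $A_Q=A$.

(a) Formula (A.4) applies. Since $0$ is an eigenvalue of $A$, the polynomial $p(s;f,f\sigma)$ divides $\chi$ at every learned state. If $f<h(\sigma)$, it has a root with positive real part by Lemma 2, and Lemma 1(a) gives the first claim.

If $f>h(\sigma)$, choose $a\in(m(\sigma),0)$. Put $a_{ij}=a$ on a spanning tree directed away from a root, and $a_{ij}=0$ elsewhere. The eigenvalues of $A$ are $0$ and $a$, and both exceed $m(\sigma)$. Thus $\chi$ is Hurwitz at a false memory, and Lemma 1(b) applies.

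(b) Some connection joins oscillators with different plasticities, and it lies on a simple directed cycle $Z$. Give $Z$ the values from Lemma 4. Attach every other oscillator $i$ by one connection with a value above $m(\sigma_i)$, as in A.4, and put $0$ elsewhere. Then $\chi$ is Hurwitz, and Lemma 1(b) gives the first claim.

For the second claim, let $Z$ and $Z'$ be the two disjoint cycles, and give $Z$ the values from Lemma 4. Repeat the construction of A.4 for $Z'$, with $Z$ in place of the set of pacemakers. All factors of $\chi$ are Hurwitz and $\det A_{Z'}<0$, so Lemma 1(b) applies again. ∎

# Appendix C Proof of Theorem 3

We combine a Liapunov function with instability of the unwanted equilibria, as Gushchin et al. (2016) did for unsupervised plastic coupling.

Orient each edge $e=(i,j)$, and define the incidence matrix $B$ by $z_e=(B^Tx)_e=x_i-x_j$. Then $\mathcal L=BB^T$, and $\Pi=\mathcal L\mathcal L^+$ is the orthogonal projection onto the vectors with zero sum. With $\rho_e=w_e\cdot r_e(z_e)$, the system is

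$$\dot x=y-u,\qquad\dot y=-\varepsilon u,\qquad\dot w_e=\sigma(B^Tv)_e\,r_e(z_e),\qquad u=g+B\rho .$$

Quadrature coupling gives $|r_e|=1$, $r_e\cdot r_e'=0$ and $r_e''=-4\pi^2r_e$.

**(i) A Liapunov function.** Since $F$ has mean zero, there is a function $U$ on $\mathbf S$ with $U'=\epsilon_fF$. Put

$$E=\sum_iU(x_i)-\frac1{4\pi^2}\sum_ew_e\cdot r_e'(z_e).$$

Then $\nabla_xE=u$. The weight changes do not contribute to $\dot E$, because $r_e\cdot r_e'=0$. Hence $\dot E=u\cdot(y-u)$.

Let $\lambda$ be the least positive eigenvalue of $\mathcal L$, and put $K=\lambda\mathcal L^+$, so that $0\le K\le I$. The function

$$V=\frac{|y|^2}{2\varepsilon}+E+\frac\lambda\sigma\sum_e|w_e|^2$$

is bounded below and has compact sublevel sets. Its derivative is

$$\dot V=-|u|^2+2Kg\cdot(u-g)\le-|u-Kg|^2-g\cdot Kg. \tag{C.1}$$

If the right side vanishes, then $g$ is a constant vector and $u=0$. Since $\sum_iu_i=\sum_ig_i$, this forces $g=0$. The right side is thus a negative definite form on the subspace $\sum_i u_i=\sum_i g_i$, and

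$$\dot V\le-c_0(|u|^2+|g|^2)$$

for some $c_0>0$.

Every solution is therefore bounded, and $\int_0^\infty|g|^2dt<\infty$. By LaSalle's invariance principle, its limit set is a connected invariant subset of $\{u=g=0\}$. As $F$ has finitely many zeros, $x$ tends to a point $x^*$. Invariance gives $y=0$ on the limit set, so $y\to0$ and $u\to0$. The zeros of $F$ are simple, so $\xi=x-x^*$ is square integrable for large times.

**(ii) Convergence of the weights.** Let $z^*=B^Tx^*$, and use the linear coordinates $a_e=w_e\cdot r_e'(z_e^*)$ and $b_e=w_e\cdot r_e(z_e^*)$. Then

$$\dot a=O(|\xi|^2),\qquad\dot b=\sigma B^Tv+O(|\xi|^2).$$

Hence $a$ converges, and so does the orthogonal projection of $b$ onto $\ker B$. Also $Bb=u-g+O(|\xi|)\to0$, so the complementary part of $b$ tends to zero. The solution converges to an equilibrium with $x=x^*$, $y=0$ and $Bb=0$.

**(iii) Limits with $x^*\ne0$.** All states with $x=x^*$, $y=0$ and $Bb=0$ are equilibria. Put $\beta=Bb$, $A=B\operatorname{diag}(a_e)B^T$ and $\Phi=\operatorname{diag}(\epsilon_fF'(x_i^*))$. The linearization in the transverse coordinates $(\xi,y,\beta)$ is

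$$\dot\xi=y-u,\qquad\dot y=-\varepsilon u,\qquad\dot\beta=\sigma\Pi\Phi\xi,\qquad u=(A+\Phi)\xi+\beta, \tag{C.2}$$

where $\beta$ has zero sum. A number $s>0$ is an eigenvalue exactly when

$$\frac{s^2}{s+\varepsilon}I+A+\Big(I+\frac\sigma s\Pi\Big)\Phi$$

is singular. Multiply on the left by $(I+\sigma\Pi/s)^{-1}$ and use $\Pi A=A$. The result is the symmetric matrix

$$S(s)=\Phi+\frac{s^2}{s+\varepsilon}(I-\Pi)+\frac s{s+\sigma}\Big(\frac{s^2}{s+\varepsilon}\Pi+A\Big).$$

If $x^*\ne0$, some $x_i^*$ is the second zero of $F$, where $F'<0$. Then $S(0)=\Phi$ has a negative eigenvalue, whereas $S(s)=sI+O(1)$ is positive definite for large $s$. So $S(s)$ is singular for some $s>0$. By Lemma 1(a), almost every solution has $x^*=0$, and its limit is a learned state.

**(iv) The learned states.** At $x^*=0$ we have $\Phi=fI$, and $A$ is the matrix (3). Diagonalizing $A$ shows that (C.2) has the characteristic polynomial

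$$(s^2+fs+\varepsilon f)\prod_\mu p(s;f+\mu,f\sigma),$$

where $\mu$ runs over the eigenvalues of $A$ on the vectors with zero sum. By Lemmas 2 and 1(a), almost every solution has a limit at which all these $\mu$ are at least $m(\sigma)$. This number is positive when $f<h(\sigma)$.

If $f>h(\sigma)$, take $b=0$ and all $a_e=-\delta$ for a small $\delta>0$. Then $A=-\delta\mathcal L$, and every $\mu$ lies in $(m(\sigma),0)$. The polynomial is Hurwitz at this false memory, and Lemma 1(b) gives the required open set. ∎

# References

- Ermentrout, G. B. and Kopell, N. (1994). Learning of phase lags in coupled neural oscillators. *Neural Computation*, 6:225–241.
- Gardner, F. M. (2005). *Phaselock Techniques*, 3rd edition. Wiley.
- Gushchin, A., Mallada, E., and Tang, A. (2016). Phase-coupled oscillators with plastic coupling: synchronization and stability. arXiv:1602.07012.
- Kim, J., Yang, J., Shim, H., Kim, J.-S., and Seo, J. H. (2016). Robustness of synchronization of heterogeneous agents by strong coupling and a large number of agents. *IEEE Transactions on Automatic Control*, 61:3096–3102.
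- Krstić, M. (1996). Invariant manifolds and asymptotic properties of adaptive nonlinear stabilizers. *IEEE Transactions on Automatic Control*, 41:817–829.
- Mastrogiuseppe, F. and Ostojic, S. (2019). A geometrical analysis of global stability in trained feedback networks. *Neural Computation*, 31:1139–1182.
- Nishii, J. (1998). A learning model for oscillatory networks. *Neural Networks*, 11:249–257.
- Nishikawa, T. and Motter, A. E. (2016). Symmetric states requiring system asymmetry. *Physical Review Letters*, 117:114101.
- Righetti, L., Buchli, J., and Ijspeert, A. J. (2006). Dynamic Hebbian learning in adaptive frequency oscillators. *Physica D*, 216:269–281.
- Rivkind, A. and Barak, O. (2017). Local dynamics in trained recurrent neural networks. *Physical Review Letters*, 118:258101.
- Rokni Lamooki, G. R., Townley, S., and Osinga, H. M. (2005). Bifurcations and limit dynamics in adaptive control systems. *International Journal of Bifurcation and Chaos*, 15:1641–1664.
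- Shub, M. (1987). *Global Stability of Dynamical Systems*. Springer.
- Townley, S. (1999). An example of a globally stabilizing adaptive controller with a generically destabilizing parameter estimate. *IEEE Transactions on Automatic Control*, 44:2238–2241.
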